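# ON A REVERSE PHASE TRANSITION IN CUMULATIVE SLICING ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cumulative slicing estimation (CUME) is consistent when the covariate dimension $p$ is negligible relative to the sample size $n$. We ask whether a strong signal protects the method when $p/n\to\gamma>0$, and find that it can do the opposite. We derive the exact limits of the eigenvalues and of the trace correlation, with no smoothness assumption on the inverse regression curve. In the sandwich form of CUME, the signal changes sign at an explicit value of $\gamma$, which is $1/2$ for isotropic covariates. Beyond a second threshold, the accuracy in symmetric single-index models jumps to that of a random direction. This happens only for strong signals, so adding noise to the response can improve the estimate. With a ridge penalty and isotropic covariates, the sign changes when the effective degrees of freedom reach $n/2$. The original form of CUME has a related defect: in every odd model with $d\ge2$ indices, it misses an entire direction once $\gamma>4/(2d-1)^2$, and this constant is sharp. A centering step without tuning parameters removes both failures.

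**Key words and phrases:** Cumulative slicing estimation, phase transition, proportional asymptotics, spurious eigenvectors, sufficient dimension reduction.

## 1. Introduction

### 1.1. Background

Many regressions have a number of covariates comparable to the number of observations. Sufficient dimension reduction summarizes the regression of $Y\in\mathbb R$ on $x\in\mathbb R^p$ by indices $B^Tx$, given which $Y$ and $x$ are independent. The smallest such $\mathrm{span}(B)$ is the central subspace, and its dimension is denoted by $d$. Let $P$ and $\hat P$ be the orthogonal projections onto this subspace and onto an estimate of it. Accuracy is commonly reported through the trace correlation $r^2(d)=\mathrm{tr}(\hat PP)/d$.

Sliced inverse regression (Li (1991), SIR) requires a number of slices. The CUME method of Zhu, Zhu and Feng (2010) avoids that choice by using
$$\hat\Lambda=n^{-1}\sum_{i=1}^n\hat m(Y_i)\hat m(Y_i)^T,\qquad \hat m(y)=n^{-1}\sum_{i=1}^n(x_i-\bar x)I(Y_i\le y).$$
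Let $\hat\Sigma$ be the sample covariance matrix, with divisor $n$. The original estimate, which we call *standardized*, is spanned by the $d$ leading eigenvectors of $\hat\Sigma^{-1}\hat\Lambda$. Wang, Yu and Zhu (2021) use those of $\hat\Theta=\hat\Sigma^{-1}\hat\Lambda\hat\Sigma^{-1}$. We call this the *sandwich* estimate. The two have the same population target.

Wang, Yu and Zhu (2021) proved that $1-r^2(d)=O_p\{\max(p,\log n)/n\}$ when $p=o(n)$. For $p/n\to\gamma>0$, they bounded the error from below in one linear model with known covariance. Lin, Zhao and Liu (2018) had obtained consistency and inconsistency results for SIR. Recently, Liu, Zhang and Li (2026) removed the logarithm from the rate for $\hat\Lambda$ and treated other slicing-free matrices, and Mai et al. (2023) studied a sparse slicing-free method. None of these results determines the accuracy of CUME when $\gamma>0$.

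### 1.2. Does a strong signal protect the CUME method?

The familiar phase transitions of spectral methods destroy weak signals. A sample direction is informative above a critical signal strength, and its accuracy falls continuously to zero at that strength. See Paul (2007) for principal components, and Bykhovskaya and Gorin (2023) and Pu, Zhang and Hu (2026) for canonical correlations. One would therefore expect CUME to be safe in a noiseless linear model with $p<n$, where least squares is exact.

It is not. Take the example of Wang, Yu and Zhu (2021),
$$Y=X_1+\sigma\varepsilon,\tag{1.1}$$
where $X_1,\dots,X_p,\varepsilon$ are independent standard normal, and let $p/n\to\gamma\in(0,1)$. We show that there is a constant $D_0\approx1.149$ such that the sandwich estimate satisfies
$$r^2(1)=O_p(1/n)\qquad\text{if}\quad 1+\sigma^2<(2-1/\gamma)D_0.\tag{1.2}$$
This is the order achieved by a uniformly random direction. If the inequality is reversed, $r^2(1)$ has a positive limit. The estimate thus fails when there is too little noise. We call this a reverse phase transition.

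### 1.3. Contributions to the literature

We reduce both estimates to explicit finite-rank perturbations of the Brownian bridge covariance (Theorem 1). This gives the heights of the plateaus seen in Figure 2 of Wang, Yu and Zhu (2021). Our main result locates the reverse transition and shows that it is discontinuous (Theorem 2). We then give a sharp threshold above which even the standardized estimate loses directions in all odd models (Theorem 3), and we treat ridge regularization for any $\gamma>0$ (Theorem 4).

Several ingredients come from earlier work. The trigonometric expansion of a cumulative sum statistic follows Durbin and Knott (1972). Antognini and Sohl-Dickstein (2018) and Onatski and Wang (2021) showed that high-dimensional random walks have spurious trigonometric principal components, with eigenvalues proportional to $k^{-2}$. The noise term in our limit is the bridge version of that phenomenon. Chen and Li (1998) interpreted inverse regression as least squares on a transformed response, and the secular equation for a rank-one perturbation is classical (Golub (1973)). To our knowledge, the sign reversal, the resulting transition and the threshold of Theorem 3 are new. They are not covered by the canonical correlation results above, in which all response transformations have equal weight and the covariates are standardized.

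Section 2 states the results, Section 3 compares them with published simulations, and Section 4 discusses their scope. The proofs follow in the Supplementary Material.

## 2. Main Results

### 2.1. Definitions and notation

The observations $(x_i,Y_i)$ are independent copies of $(x,Y)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j$ for the $j$th largest eigenvalue. Limits of random quantities are in probability. Let $\Sigma=\mathrm{var}(x)$, normalize $B$ so that $B^T\Sigma B=I_d$, and put $z=B^T(x-Ex)$. We use three conditions.

**(A1)** The dimension $d$ and the law of $(z,Y)$ do not depend on $n$. Moreover, $E\|z\|^4<\infty$, the distribution function $F$ of $Y$ is continuous, and $\Gamma=\mathrm{var}\{E(z\mid Y)\}$ is nonsingular.

**(A2)** The eigenvalues of $\Sigma$ are bounded away from zero and infinity, $B^TB\to V$, and $\mathrm{tr}(\Sigma^{-1})/p\to\tau$.

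**(A3)** The residual $x-\Sigma Bz$ is normal and independent of $(z,Y)$.

The nonsingularity in (A1) is the usual coverage condition. Condition (A3) holds whenever $x$ is normal, and it also allows nonnormal indices. If $\Sigma=I$, then $V=I_d$ and $\tau=1$.

For $k\ge1$, define
$$U=F(Y),\qquad \varphi_k(u)=\sqrt2\cos(k\pi u),\qquad g_k=E\{z\varphi_k(U)\},\qquad\kappa_k=(k\pi)^{-2}.$$
Let $e_k$ be the coordinate vectors of $\ell^2$. Put $G=(g_1,g_2,\dots)$, $K=\mathrm{diag}(\kappa_k)$ and $M=GK^{1/2}$. Parseval's identity gives $GG^T=\Gamma\preceq I_d$, and hence $M^TM\preceq K$.

### 2.2. Limits of the moment estimates when $p/n\to\gamma\in(0,1)$

Let $\nu=\tau\gamma/(1-\gamma)$, and define the positive compact operators
$$T=\nu K+M^T(V-\nu I_d)M,\qquad \tilde T=\gamma K+(1-\gamma)M^TM.\tag{2.1}$$
For a matrix $W$ with $d$ linearly independent columns in $\ell^2$, put
$$\mathcal R(W)=d^{-1}\mathrm{tr}\{(W^TTW)^{-1}W^TM^TVMW\}.$$
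This depends only on $\mathrm{span}(W)$.

**Theorem 1.** *Assume (A1)–(A3) and $p/n\to\gamma\in(0,1)$. The sandwich estimate has the following properties.*

1. *For each fixed $j$, $\lambda_j(\hat\Theta)\to\lambda_j(T)$.*
2. *If $\lambda_d(T)>\lambda_{d+1}(T)$, then $r^2(d)\to\mathcal R(W)$, where $W$ consists of the $d$ leading eigenvectors of $T$.*
3. *If $j\ge1$ distinct indices $k$ satisfy $g_k=0$ and $e_k^TTe_k>\lambda_{d+1}(T)$, then $r^2(d)\le1-j/d+O_p(1/n)$ and $\|\hat P-P\|\to1$.*
4. *Unless $z$ is almost surely a bounded function of $Y$, there is a $c>0$ such that $\mathrm{pr}\{r^2(d)\le1-c\}\to1$.*

*The same statements hold for the standardized estimate, with $\hat\Sigma^{-1}\hat\Lambda$ and $\tilde T$ replacing $\hat\Theta$ and $T$, and with $\mathcal R$ unchanged.*

The signal enters $T$ through $V-\nu I_d$, which becomes negative as $\gamma$ grows. If $\Sigma=I$ and $\gamma=1/2$, then $T=K$ for every model. The limiting scree plot is then proportional to $1,1/4,1/9,\dots$, whatever the structural dimension or the signal strength.

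The sign change has a simple interpretation. Let $d=1$, and regress a standardized transformation of $Y$ on $x$. If its squared correlation with $z$ is $R$, the least squares coefficient has squared length about $VR+\nu(1-R)$. The second term is the estimation variance (see Hastie et al. (2022)). The sandwich estimate favors smooth transformations with long coefficient vectors. When $\nu>V$, a less informative transformation has a longer coefficient vector.

### 2.3. The reverse phase transition

Let $d=1$ and $g_1\ne0$. The latter holds, for instance, if $E(z\mid Y)$ is monotone. Define
$$\rho=\frac{\nu}{V},\qquad D=\sum_{k\ne2}\frac{4g_k^2}{4-k^2},\qquad \rho_c=\begin{cases}D/(D-1),&D>1,\\ \infty,&D\le1.\end{cases}$$
Omitting the terms with $g_k=0$, also define
$$\Psi(s)=\sum_k\frac{s\,g_k^2}{s-k^2},\qquad R(s)=\frac{\{\sum_kg_k^2/(k^2-s)\}^2}{\sum_kg_k^2/(k^2-s)^2},\qquad R(1)=g_1^2 .$$
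Put $s_0=1$. For $t\neq0$, let $s_t$ be the root of $1+t\Psi(s)=0$ in $(0,1)$ if $t>0$, and in $(1,4)$ if $t<0$. There is at most one such root.

**Theorem 2.** *Assume the conditions of Theorem 1, with $d=1$ and $g_1\ne0$. Put $t=1/\rho-1$.*

1. *If $g_2\ne0$ or $\rho<\rho_c$, then $s_t$ exists, and the sandwich estimate satisfies*
$$r^2(1)\to\frac{R(s_t)}{R(s_t)+\rho\{1-R(s_t)\}}>0.\tag{2.2}$$
2. *If $g_2=0$ and $\rho>\rho_c$, it satisfies $r^2(1)=O_p(1/n)$. The transition is discontinuous: $R(s_t)\to R(4)>9/16$ as $\rho\uparrow\rho_c$.*
3. *If $g_2\ne0$ and $\rho>\rho_c$, the limit (2.2) is at most $g_2^2/(|t|D-1)^2$.*
4. *The standardized estimate always satisfies (2.2) with $t$ replaced by $1/\gamma-1$. Its limit is at least that of the sandwich estimate whenever $\rho\ge\gamma$, and in particular when $\Sigma=I$.*

Call a model *odd* if $(z,Y)$ and $(-z,-Y)$ have the same law. Then $(z,U)$ and $(-z,1-U)$ have the same law, so $g_k=0$ for every even $k$. Part 2 therefore applies to odd models, and part 3 shows that approximate symmetry gives an approximate collapse. Since $D\le4\Gamma/3$, a collapse requires both $\rho>4$ and a strong signal, $\Gamma>3/4$.

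**Example 1.** In model (1.1), $g_k=a_k/(1+\sigma^2)^{1/2}$, where $a_k=\int_0^1\Phi^{-1}\varphi_k$ and $\Phi$ is the standard normal distribution function. Hence $D=D_0/(1+\sigma^2)$, with
$$D_0=\sum_{k\text{ odd}}\frac{4a_k^2}{4-k^2}.$$
We prove in Section S3 that $D_0>1.1$. Because $1-1/\rho=2-1/\gamma$, Theorem 2 gives (1.2). For any $(\gamma,\sigma)$ in that region, adding enough independent normal noise to the responses restores a positive limit.

The collapse is not confined to $p$ near $n$. For general $\Sigma$, it begins at
$$\gamma_c=\rho_cV/(\tau+\rho_cV),$$
which is small when the index is a direction of large variance.

**Example 2.** Let $X_1=-\sqrt2\cos(\pi U)$ with $U$ uniform, let the other covariates be independent standard normal, and let $Y=X_1$. Then $g_1=-1$ and all other $g_k$ vanish, so $R\equiv1$, $D=4/3$ and $\rho_c=4$. The sandwich estimate is consistent for $\gamma<4/5$ and asymptotically orthogonal to the truth for $4/5<\gamma<1$.

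Thus the bound $\rho_c\geq4$ is attained. The example is sub-Gaussian and satisfies the assumptions of Wang, Yu and Zhu (2021), so $p/n\to0$ is not necessary for consistency in every model they cover. Theorem 1(4) shows that such exceptions are degenerate, and that none occurs with normal covariates.

### 2.4. Loss of directions in multiple-index models

By Theorem 2(4), the standardized estimate never loses a monotone single-index signal. With several indices, it is no longer safe.

**Theorem 3.** *Assume the conditions of Theorem 1, let the model be odd, and let $1\le j\le d/2$. If*
$$\gamma>\Big(\frac{2j}{2d-2j+1}\Big)^2,\tag{2.3}$$
*then the standardized estimate satisfies $r^2(d)\le1-j/d+O_p(1/n)$ and $\|\hat P-P\|\to1$. The same holds for the sandwich estimate with $\nu/\lambda_1(V)$ in place of $\gamma$ in (2.3).*

*Conversely, for $d\geq2$ and $\gamma<4/(2d-1)^2$, there are odd models in which the limiting trace correlation of the standardized estimate is arbitrarily close to one.*

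The threshold does not involve the link function or the noise level. For example, let $Y=X_1+X_2^3+\sigma\varepsilon$, with independent standard normal variables. Coverage holds, because $E(zY)=(1,3)^T$ and $E(zY^3)=(48+3\sigma^2,\,954+9\sigma^2)^T$ are linearly independent. Nevertheless, a direction is lost by the standardized estimate when $\gamma>4/9$, and by the sandwich estimate when $\gamma>4/13$.

A comparison with SIR separates the two causes of failure. Fix $H$, let $n$ be a multiple of $H$, and let $\hat\Lambda_H$ be the between-slice covariance matrix for $H$ equal slices.

**Proposition 1.** *Assume the conditions of Theorem 1.*

1. *If $\mathrm{var}\{E(z\mid\lceil HU\rceil)\}$ is nonsingular, the usual SIR estimate, based on $\hat\Sigma^{-1}\hat\Lambda_H$, loses no direction: $\|\hat P-P\|$ has a limit less than one.*
2. *If $H\ge2d+1$ and $\nu>\lambda_1(V)$, the estimate based on $\hat\Sigma^{-1}\hat\Lambda_H\hat\Sigma^{-1}$ satisfies $r^2(d)\to0$.*

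Part 1 is expected from the canonical correlation theory. It shows that the loss in Theorem 3 comes from the unequal weights $\kappa_k$ created by cumulation. Part 2 isolates the sign reversal and needs no symmetry. For $\Sigma=I$, the sandwich form of SIR fails completely, in every model, as soon as $\gamma>1/2$.

### 2.5. Regularized and centered estimates

A ridge penalty allows $p>n$. For $\alpha>0$, let $\hat\Omega=(\hat\Sigma+\alpha I)^{-1}$, and use the leading eigenvector of $\hat\Omega\hat\Lambda\hat\Omega$.

**Theorem 4.** *Assume (A1), with $d=1$, $g_1\neq0$ and $x\sim N(0,I)$, and let $p/n\to\gamma\in(0,\infty)$. Then $\mathrm{tr}(\hat\Omega\hat\Sigma)/n\to\delta$, the root of $(\gamma-\delta)(1-\delta)=\alpha\delta$ in $(0,\min(1,\gamma))$. Put*
$$t=(1-2\delta)/\gamma,$$
*so that $t<0$ if and only if $\alpha<\gamma-1/2$. If $g_2=0$, $t<0$ and $|t|D>1$, then $r^2(1)=O_p(1/n)$. If $g_2\ne0$, or $t\ge0$, or $|t|D<1$, then*
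$$r^2(1)\to\frac{(1-\delta^2/\gamma)R(s_t)}{\gamma+(1-2\delta)R(s_t)}>0 .$$

The sign therefore reverses when the effective degrees of freedom, $\mathrm{tr}(\hat\Omega\hat\Sigma)$, pass $n/2$. When $g_2=0$ and $D>1$, small penalties collapse throughout the window $D/(2D-1)<\gamma<D$ around $p=n$.

For $\gamma<1$, formula (2.1) also suggests a remedy. Let $X$ be the centered $n\times p$ data matrix, and let $\mathrm{rk}_i$ be the rank of $Y_i$. Put $\kappa_{k,n}=\{2n\sin(k\pi/2n)\}^{-2}$ for $k<n$, and $\kappa_{k,n}=0$ otherwise. Define
$$C_{ik}=\kappa_{k,n}^{1/2}\,\varphi_k\Big(\frac{\mathrm{rk}_i-1/2}{n}\Big),\qquad \hat N=X^TC/n,\qquad K_n=\mathrm{diag}(\kappa_{k,n}).\tag{2.4}$$
The *centered* estimate is $\mathrm{span}(\hat\Sigma^{-1}\hat N\hat W)$, where $\hat W$ consists of the $d$ leading eigenvectors of
$$\hat A_c=\hat N^T\hat\Sigma^{-1}\hat N-(p/n)K_n .$$
This is effectively an $(n-1)\times(n-1)$ matrix. Without the subtracted term, the procedure returns the standardized estimate.

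**Proposition 2.** *Under the conditions of Theorem 1, the centered estimate satisfies $r^2(d)\to\mathcal R(M^T)$, and $\|\hat P-P\|$ has a limit less than one. If $d=1$ and $g_1\ne0$, then $\mathcal R(M^T)$ is at least each of the limits in Theorem 2. The number of eigenvalues of $\hat A_c$ exceeding $\epsilon_n$ is consistent for $d$ whenever $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$.*

## 3. Numerical Studies

The values in this section come from quadrature and are not used in any proof. We ran no new simulations. For $k=1,3,5,7$, we obtain $a_k^2\approx0.8995,\ 0.0579,\ 0.0171,\ 0.0077$, and $D_0\approx1.149$.

Table 1 compares (2.2), evaluated at $\gamma=p/n$, with the Monte Carlo means in Section 3.1 of Wang, Yu and Zhu (2021). The model is $Y=X_1+\dots+X_4+0.5\varepsilon$, with normal covariates and $n=200$.

*Table 1. Limiting and published trace correlations of the CUME method.*

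| $\Sigma$ | $p$ | $\rho$ | Limit (2.2) | Published mean |
|---|---|---|---|---|
| AR(1), correlation 0.2 | 10 | 0.077 | 0.989 | 0.989 |
| AR(1), correlation 0.2 | 50 | 0.485 | 0.930 | 0.930 |
| AR(1), correlation 0.2 | 100 | 1.456 | 0.800 | 0.790 |
| Identity | 10 | 0.053 | 0.991 | 0.992 |
| Identity | 150 | 3.000 | 0.606 | 0.551 |

The agreement is close except in the last row, where $n-p$ is only 50. Two of these designs lie beyond the sign reversal at $\rho=1$, but none reaches the collapse. For this model, $\gamma_c\approx0.93$ when $\Sigma=I$, and $\gamma_c\approx0.74$ under AR(1) correlation $0.5$.

In model (1.1) with $\sigma=0$, the limit jumps from about $0.35$ to zero at $\gamma_c\approx0.885$. Multiplying $X_1$ by ten, which is only a change of units, moves the jump to $\gamma_c\approx0.072$.

## 4. Conclusion

CUME replaces the choice of slices by fixed weights on cosine transformations of the ranks. When $p$ is proportional to $n$, each uninformative cosine produces a spurious direction with a nonvanishing eigenvalue, and these directions can displace true ones. In the sandwich form, beyond the sign reversal, a stronger signal lowers its own eigenvalue and is displaced sooner.

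Our proofs use the normality in (A3) and keep $d$ fixed. They do not describe the fluctuations at $\rho=\rho_c$. They also do not concern the sparse thresholded estimate of Wang, Yu and Zhu (2021), which operates under additional structure. Lemma 2 below allows general response transformations and general functions of $\hat\Sigma$, so it may be useful for other slicing-free methods.

## Supplementary Material

Throughout, $Z=XB$ and $\hat S=Z^TZ/n$. By (A1), $\hat S=I_d+O_p(n^{-1/2})$. We work on the event that $\hat S$ is invertible, whose probability tends to one. Matrix remainders are in operator norm.

### S1. Auxiliary lemmas

**Lemma 1.** *Under (A1), the matrices (2.4) satisfy $\hat\Lambda=\hat N\hat N^T$, $C^T\mathbf 1=0$, $C^TC/n=K_n$, $\mathrm{tr}K_n\le1$, $\|K_n-K\|\le1/n$ and $B^T\hat N=M+O_p(n^{-1/2})$.*

*Proof.* Order the sample by $Y$. The vectors $(\varphi_k\{(i-1/2)/n\})_{i\le n}$, $1\le k<n$, form an orthogonal basis of $\mathbf 1^\perp$, each with squared length $n$. This gives the two identities for $C$. Expand $x_{(i)}-\bar x$ in this basis and use
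$$\sum_{l\le i}\cos\frac{k\pi(l-1/2)}n=\frac{\sin(k\pi i/n)}{2\sin(k\pi/2n)}.$$
We obtain $\hat m(Y_{(i)})=\sum_{k<n}\hat Ne_k\sqrt2\sin(k\pi i/n)$. Orthogonality of the discrete sines gives $\hat\Lambda=\hat N\hat N^T$.

For $\omega=k\pi/2n\in(0,\pi/2)$, we have $\sin\omega\ge2\omega/\pi$ and $0\le1/\sin\omega-1/\omega\le1$. Hence $\kappa_{k,n}\le1/(4k^2)$ and $|\kappa_{k,n}^{1/2}-\kappa_k^{1/2}|\le1/(2n)$. Both inequalities also hold for $k\geq n$, and the bounds on $K_n$ follow.

Let $g(u)=E(z\mid U=u)$ and $\hat g(u)=z_{(\lceil nu\rceil)}-\bar z$, and put $\mu(u)=\int_0^ug$ and $\hat\mu(u)=\int_0^u\hat g$. Each coordinate of $\{zI(U\le v):v\in[0,1]\}$ is a VC-subgraph class with a square-integrable envelope. The empirical process of such a class is bounded in probability (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). Therefore
$$\max_i\|\hat\mu(i/n)-\mu(U_{(i)})\|=O_p(n^{-1/2}).$$
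Between grid points, $\hat\mu$ varies by at most $(\mathrm{tr}\hat S/n)^{1/2}$. Also $\eta=\sup_u|U_{(\lceil nu\rceil)}-u|=O_p(n^{-1/2})$. Extending $g$ by zero, we have, uniformly in $u$,
$$\|\hat\mu(u)-\mu(u)\|\le O_p(n^{-1/2})+\int_{u-\eta}^{u+\eta}\|g(v)\|\,dv.\tag{S1}$$
By Young's convolution inequality, the last term has $L^2$ norm at most $2\eta\sqrt d$. Thus $\|\hat\mu-\mu\|_{L^2}=O_p(n^{-1/2})$.

Integration by parts shows that the coefficient of $\mu$ on $\sqrt2\sin(k\pi u)$ is $Me_k$. For $k<n$, that of $\hat\mu$ is $\kappa_k^{1/2}\hat g_k\sin\omega/\omega$, where $\hat g_k=\kappa_{k,n}^{-1/2}B^T\hat Ne_k$. Now $|\kappa_{k,n}^{1/2}-\kappa_k^{1/2}\sin\omega/\omega|\le1/n$ and $\sum_{k<n}\|\hat g_k\|^2=\mathrm{tr}\hat S$. Bessel's inequality gives
$$\|B^T\hat N-M\|_F\le\|\hat\mu-\mu\|_{L^2}+(\mathrm{tr}\hat S)^{1/2}/n+\sqrt d/(\pi n).\qquad\square$$

**Lemma 2.** *Assume (A1) and (A3). Let $C$ be any matrix with $n$ rows, determined by the responses, with $C^T\mathbf 1=0$ and $\|C\|_F^2\le cn$ for a constant $c$. Put $\hat N=X^TC/n$, $\hat M=B^T\hat N$ and $\hat K=C^TC/n$. Let $Q\succeq0$ and $L\in\mathbb R^{p\times d}$ be functions of $\hat\Sigma$ such that $q=\|\hat\Sigma^{1/2}Q\hat\Sigma^{1/2}\|$ and $\|\hat\Sigma^{1/2}L\|$ are $O_p(1)$. Then*
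$$L^T\hat N=L^T\hat\Sigma B\hat M+O_p(n^{-1/2}),$$
$$\hat N^TQ\hat N=\hat M^T(B^T\hat\Sigma Q\hat\Sigma B)\hat M+\frac{\mathrm{tr}(Q\hat\Sigma)}n(\hat K-\hat M^T\hat M)+O_p(n^{-1/2}).$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $Z$. Its rank is $n'=n-1-d$. Since $C=Z\hat S^{-1}\hat M+\Pi C$,
$$\hat N=\hat\Sigma B\hat S^{-1}\hat M+\Delta,\qquad\Delta=X^T\Pi C/n.\tag{S2}$$

Condition on all $(z_i,Y_i)$. Let $O$ be an independent Haar orthogonal transformation of the range of $\Pi$, extended by the identity. By (A3), $X=ZB^T\Sigma+(I-\mathbf 1\mathbf 1^T/n)X_0$, where $X_0$ has independent, identically distributed, mean-zero normal rows. Hence $OX$ has the same conditional law as $X$, and it gives the same $\hat\Sigma$ and $Z$.

We may therefore replace $X$ by $OX$ and compute moments over $O$ alone. The $k$th column of $\Delta$ becomes $X^TO^Tr_k/\sqrt n$, where $r_k=\Pi Ce_k/\sqrt n$ and $\sum_k\|r_k\|^2\le c$. Since $E_O(O^Tr_kr_k^TO)=\|r_k\|^2\Pi/n'$,
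$$E_O\|L^T\Delta\|_F^2\le c\,\mathrm{tr}(L^T\hat\Sigma L)/n'.$$
Together with $\|\hat M\|^2\le c\|\hat S\|$, this proves the first claim. The choice $L=Q\hat\Sigma B$ shows that the cross terms of (S2) in $\hat N^TQ\hat N$ are $O_p(n^{-1/2})$.

The $(k,l)$ entry of $\Delta^TQ\Delta$ is $r_k^TOJO^Tr_l$, where $J=\Pi XQX^T\Pi/n$. Here $\|J\|\le q$, $|\mathrm{tr}J-\mathrm{tr}(Q\hat\Sigma)|\le dq$ and $\mathrm{tr}(Q\hat\Sigma)\le nq$. If $\xi$ is uniform on the unit sphere of the range of $\Pi$, then
$$E\,\xi^TJ\xi=\frac{\mathrm{tr}J}{n'},\qquad\mathrm{var}(\xi^TJ\xi)\le\frac{2\,\mathrm{tr}J^2}{n'(n'+2)}\le\frac{2q^2}{n'}.\tag{S3}$$
By polarization, the entry has mean $r_k^Tr_l\,\mathrm{tr}J/n'$ and variance at most $2q^2\|r_k\|^2\|r_l\|^2/n'$. These variances sum to at most $2q^2c^2/n'$. Finally, $(r_k^Tr_l)_{k,l}=\hat K-\hat M^T\hat S^{-1}\hat M$, and replacing $\hat S$ by $I_d$ costs $O_p(n^{-1/2})$. $\square$

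**Lemma 3.** *Under the conditions of Theorem 1, $\|\hat\Sigma^{-1}\|=O_p(1)$ and $\hat\nu=\mathrm{tr}(\hat\Sigma^{-1})/n\to\nu$.*

*Proof.* After a deterministic rotation, $\Sigma^{-1/2}(x-Ex)$ consists of $z$ and an independent $N(0,I_{p-d})$ vector. Let $\hat\Sigma_0$ be its sample covariance, and let $S_*$ be the Schur complement of the block $\hat S$. Then $nS_*$ is a standard Wishart matrix of dimension $p-d$ with $n'$ degrees of freedom.

The singular values of a standard normal $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+y$ of $\sqrt a$ with probability at least $1-2e^{-y^2/2}$ (Vershynin (2012), Corollary 5.35). Hence $\|\hat\Sigma_0\|$ and $\|S_*^{-1}\|$ are $O_p(1)$. By block inversion, so is $\|\hat\Sigma_0^{-1}\|$, and (A2) gives the first claim.

The matrix $\hat\Sigma_0^{-1}-\mathrm{diag}(0,S_*^{-1})$ has rank at most $2d$. Thus $\mathrm{tr}\hat\Sigma^{-1}=\mathrm{tr}(\Omega_*S_*^{-1})+O_p(1)$, where $\Omega_*$ is the lower block of the rotated $\Sigma^{-1}$, and $\mathrm{tr}\,\Omega_*/n\to\tau\gamma$. For each fixed unit vector $\xi$, $\xi^TS_*^{-1}\xi$ has the law of $n/\chi^2_{n-p}$, which tends to $1/(1-\gamma)$ in $L^1$. Expanding in the eigenvectors of $\Omega_*$ proves the second claim. $\square$

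**Lemma 4.** *Let $\hat B=\hat\Xi\hat W$, where $\hat W$ consists of $d$ leading orthonormal eigenvectors of a symmetric $\hat A$. Suppose that, in operator norm,*
$$\hat A\to A,\qquad\hat\Xi^T\hat\Xi\to T_1,\qquad\hat\Xi^TP\hat\Xi\to T_0,$$
*where the limits are deterministic, $A\succeq0$ is compact, $\lambda_d(A)>0$, and $T_1$ is injective. Let $\mathcal W$ be the span of the eigenvectors of $A$ with eigenvalue at least $\lambda_d(A)$.*

*(a) There are random orthonormal $d$-frames $W_n$ in $\mathcal W$ such that the squared cosines of the principal angles between $\mathrm{span}(\hat B)$ and $\mathrm{span}(B)$ equal the eigenvalues of $(W_n^TT_1W_n)^{-1}W_n^TT_0W_n$, up to $o_p(1)$.*

*(b) Suppose that $j\geq1$ indices $k$ satisfy $P\hat\Xi e_k=O_p(n^{-1/2})$ and $\hat Ae_k=\hat\theta_ke_k+O_p(n^{-1/2})$, with $\hat\theta_k\to\theta_k>\lambda_{d+1}(A)$. Then $r^2(d)\le1-j/d+O_p(1/n)$ and $\|\hat P-P\|\to1$.*

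Recall that the squared cosines have average $r^2(d)$ and minimum $1-\|\hat P-P\|^2$.

*Proof.* (a) The space $\mathcal W$ is finite dimensional, and its eigenvalues are separated from the rest of the spectrum. Continuity of spectral projections gives $\hat W=W_n+o_p(1)$. The form $T_1$ is bounded below on $\mathcal W$. The claim follows because the squared cosines are the eigenvalues of $(\hat B^T\hat B)^{-1}\hat B^TP\hat B$.

(b) On $\mathrm{span}(\hat W)^\perp$, we have $\hat\theta_kI-\hat A\succeq\{\hat\theta_k-\lambda_{d+1}(\hat A)\}I$, and this constant has a positive limit. Hence $\hat W\hat W^Te_k=e_k+O_p(n^{-1/2})$. The $j$ vectors $\hat\Xi\hat W\hat W^Te_k$ lie in $\mathrm{span}(\hat B)$, their Gram matrix has a nonsingular limit, and their images under $P$ are $O_p(n^{-1/2})$. The projection $\hat P_1$ onto their span therefore satisfies $\mathrm{tr}(\hat P_1P)=O_p(1/n)$. Since $\hat P-\hat P_1$ is a projection of rank $d-j$, both conclusions follow. $\square$

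### S2. Proof of Theorem 1

Put $\hat\Xi=\hat\Sigma^{-1}\hat N$. Apply Lemma 2 with $L=\hat\Sigma^{-1}B$, and with $Q=\hat\Sigma^{-2}$ and $Q=\hat\Sigma^{-1}$ in turn. By Lemmas 1 and 3, up to $O_p(n^{-1/2})$,
$$\begin{aligned}B^T\hat\Xi&=B^TBM,\\ \hat\Xi^T\hat\Xi&=M^TB^TBM+\hat\nu(K-M^TM),\\ \hat N^T\hat\Sigma^{-1}\hat N&=M^TM+(p/n)(K-M^TM).\end{aligned}\tag{S4}$$
Thus $\hat\Xi^T\hat\Xi\to T$, $\hat\Xi^TP\hat\Xi\to M^TVM$ and $\hat N^T\hat\Sigma^{-1}\hat N\to\tilde T$. Both $T$ and $\tilde T$ dominate a positive multiple of $K$, so they are injective.

Since $\hat\Theta=\hat\Xi\hat\Xi^T$, its nonzero eigenvalues are those of $\hat A=\hat\Xi^T\hat\Xi$, and $\hat\Xi$ maps the eigenvectors of $\hat A$ to those of $\hat\Theta$. The same relation holds between $\hat\Sigma^{-1}\hat\Lambda=\hat\Xi\hat N^T$ and $\hat A=\hat N^T\hat\Xi$. For both estimates, part 1 follows from Weyl's inequality, and part 2 from Lemma 4(a). If $g_k=0$, then $Me_k=0$, so (S4) verifies the hypotheses of Lemma 4(b). This gives part 3.

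For part 4, the orthonormal frames in $\mathcal W$ form a compact set. By Lemma 4(a), it suffices to show that $\mathcal R(W)=1$ forces $z$ to be a bounded function of $Y$. Since $T=M^TVM+\nu(K-M^TM)$, that equality implies $W^TKW=(MW)^TMW$. In particular, $MW$ is nonsingular.

For a column $w$ of $W$, the function $f=\sum_k\kappa_k^{1/2}w_k\varphi_k$ is bounded by the Cauchy–Schwarz inequality. Also $E\{zf(U)\}=Mw$, so
$$E\{f(U)-(Mw)^Tz\}^2=w^TKw-\|Mw\|^2=0.$$
Hence $(MW)^Tz$, and therefore $z$, is a bounded function of $Y$. $\square$

### S3. Proofs of Theorem 2 and Example 1

**Lemma 5.** *Let $d=1$, $g_1\ne0$, $h=M^T$ and $A_t=K+thh^T$, where $t>-1$. The root $s_t$ exists unless $t<0$, $g_2=0$ and $|t|D\ge1$. When it exists, the largest eigenvalue of $A_t$ is simple, and its eigenvector $w$ satisfies*
$$(h^Tw)^2/w^TKw=R(s_t)>0 .$$
*Moreover, $R(s_t)$ is nondecreasing in $t$ and at most $R(0)$. If $t<0$, $g_2=0$ and $|t|D>1$, the largest eigenvalue is simple, with eigenvector $e_2$.*

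*Proof.* The eigenvector statement is immediate for $t=0$. Let $t\ne0$ and $\theta=1/(\pi^2s)\notin\{\kappa_k\}$, with $s>0$. The equation $A_tw=\theta w$ reads
$$w=t(h^Tw)(\theta I-K)^{-1}h.$$
Since $h^T(\theta I-K)^{-1}h=-\Psi(s)$, it has a nonzero solution exactly when $1+t\Psi(s)=0$. That solution is unique up to scale, with $h^Tw\ne0$ and $\kappa_k^{1/2}w_k\propto g_k/(k^2-s)$. This gives the displayed ratio.

The function $\Psi$ is strictly decreasing between its poles. On $(0,1)$, it falls from $0$ to $-\infty$. For $t>0$, there is therefore exactly one eigenvalue above $\kappa_1$.

For $t<0$, every eigenvalue is below $\kappa_1$, because $g_1\ne0$. On $(1,4)$, $\Psi$ falls from $+\infty$ to $-\infty$ if $g_2\ne0$, and from $+\infty$ to $D$ if $g_2=0$. This proves the existence criterion, and a root in $(1,4)$ gives the largest eigenvalue.

Suppose that $t<0$, $g_2=0$ and $|t|D>1$. Then no eigenvalue exceeds $\kappa_2$, and $A_te_2=\kappa_2e_2$. By the same calculation on $e_2^\perp$, a second eigenvector for $\kappa_2$ would force $1+tD=0$. So this eigenvalue is simple.

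It remains to prove the monotonicity. The root $s_t$ decreases in $t$, and $R$ is continuous at $1$. With $b_j=\sum_kg_k^2(k^2-s)^{-j}$,
$$R'(s)=2b_1(b_2^2-b_1b_3)/b_2^2.$$
On $[0,1)$, we have $b_1>0$, and $b_2^2\le b_1b_3$ by the Cauchy–Schwarz inequality. So $R'\le0$ there.

On the interval $\{s\in(1,4):\Psi(s)>0\}$, we have $b_1=-\Psi(s)/s<0$. If $b_3\ge0$, then $R'<0$. If $b_3<0$, note that only the term $k=1$ is negative in $b_1$ and $b_3$. Hence $b_1b_3\le g_1^4(s-1)^{-4}\le b_2^2$, and again $R'\le0$. $\square$

*Proof of Theorem 2.* We have $T=\nu A_{1/\rho-1}$ and $\tilde T=\gamma A_{1/\gamma-1}$. If $(h^Tw)^2/w^TKw=R$, then $\mathcal R(w)=R/\{R+\rho(1-R)\}$, which increases in $R$. For $\rho>1$, the inequalities $|t|D<1$ and $|t|D>1$ are equivalent to $\rho<\rho_c$ and $\rho>\rho_c$, respectively. Parts 1 and 4, and the first claim of part 2, now follow from Lemma 5 and Theorem 1.

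If $g_2=0$ and $\rho\uparrow\rho_c<\infty$, then $s_t\uparrow4$. Since $|k^2-4|\ge3$ for $k\ne2$, we have $R(4)\ge9(D/4)^2/\Gamma>9/16$.

For part 3, write $s=s_t$. The sum of the terms of $\Psi$ with $k\ne2$ decreases on $(1,4]$ to $D$. Since $\Psi(s)=1/|t|$, it follows that $g_2^2s/(4-s)\ge D-1/|t|$. Also $|b_1|=1/(|t|s)$ and $b_2\ge g_2^2/(4-s)^2$. Therefore
$$R(s)\le\frac{(4-s)^2}{t^2s^2g_2^2}\le\frac{g_2^2}{(|t|D-1)^2}.$$
The limit (2.2) is at most $R(s)$, because $\rho>1$. $\square$

*Proof that $D_0>1.1$.* The functions $\Phi^{-1}$, $-\varphi_1$ and $\sqrt{12}(u-1/2)$ have unit norm in $L^2(0,1)$. The inner products of the last with the first two are $(3/\pi)^{1/2}$ and $(96/\pi^4)^{1/2}$. The triangle inequality for angles gives
$$|a_1|\ge(288/\pi^5)^{1/2}-\{(1-3/\pi)(1-96/\pi^4)\}^{1/2}>0.9445 .$$
Since $\sum_ka_k^2=1$, we obtain $D_0\ge\frac43a_1^2-\frac45(1-a_1^2)>1.1$. $\square$

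### S4. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* In an odd model, $T$ preserves the even and the odd coordinates. Its even block is diagonal, with eigenvalues $\nu\kappa_{2i}$. Put $\bar\nu=\max\{\nu,\lambda_1(V)\}$. Since $T\preceq\bar\nu K$, the $i$th eigenvalue of the odd block is at most $\bar\nu\kappa_{2i-1}$.

The hypothesis for the sandwich estimate, together with $j\le d/2$, gives $\nu\kappa_{2j}>\bar\nu\kappa_{2d-2j+1}$. Thus at most $d-j$ eigenvalues of the odd block, and exactly $j$ of the even block, are at least $\nu\kappa_{2j}$. Hence $\lambda_{d+1}(T)<\nu\kappa_{2j}$, and Theorem 1(3) applies to $k=2,4,\dots,2j$. For $\tilde T$, replace $(\nu,\bar\nu)$ by $(\gamma,1)$.

For the converse, let $Y=U-1/2$, with $U$ uniform, and
$$z=\sqrt b\,\{\varphi_1(U),\varphi_3(U),\dots,\varphi_{2d-1}(U)\}^T+\sqrt{1-b}\,\xi,$$
where $0<b<1$ and $\xi\sim N(0,I_d)$ is independent of $U$. Complete $z$ to $x$ with independent standard normal coordinates. This model is odd, and $\tilde T$ is diagonal. Its entries are $\{\gamma+(1-\gamma)b\}\kappa_k$ for $k=1,3,\dots,2d-1$, and $\gamma\kappa_k$ otherwise. If $\gamma<4/(2d-1)^2$ and $b$ is near one, the former are the $d$ largest. Theorem 1(2) then gives $r^2(d)\to b/\{b+\nu(1-b)\}$, which tends to one as $b\uparrow1$. $\square$

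*Proof of Proposition 1.* Let $\psi_1,\dots,\psi_{H-1}$ be an orthonormal basis of the mean-zero step functions on $H$ equal subintervals of $(0,1)$. Put $C_{ik}=\psi_k\{(\mathrm{rk}_i-1/2)/n\}$. In the notation of Lemma 2, $\hat\Lambda_H=\hat N\hat N^T$ and $\hat K=I$. By (S1),
$$\hat M=\int\hat g\psi^T\to G_H=\int g\psi^T,\qquad G_HG_H^T=\mathrm{var}\{E(z\mid\lceil HU\rceil)\}.$$
Hence (S4) holds up to $o_p(1)$, with $(I,G_H)$ in place of $(K,M)$.

In part 1, the limit of $\hat A$ is $\gamma I+(1-\gamma)G_H^TG_H$. So $\mathcal W=\mathrm{span}(G_H^T)$, on which $T_0=G_H^TVG_H$ is positive definite. In part 2, the limit is $\nu I-G_H^T(\nu I_d-V)G_H$. Its top eigenspace is $\ker G_H$, which has dimension at least $H-1-d\ge d$. So $\mathcal W=\ker G_H$, on which $T_0$ vanishes. Lemma 4(a) gives both claims. $\square$

### S5. Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* The spectral distribution of $\hat\Sigma$ converges to the Marchenko–Pastur law $F_\gamma$ (Bai and Silverstein (2010), Chapter 3). In terms of $v(\alpha)=\int y(y+\alpha)^{-1}dF_\gamma(y)\in(0,1)$, the equation for its Stieltjes transform is
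$$(1-v)(1-\gamma v)=\alpha v.$$
Thus $\delta=\gamma v$ is as stated. The function $(\gamma-\delta)(1-\delta)/\delta$ decreases on $(0,\min(1,\gamma))$ and equals $\gamma-1/2$ at $\delta=1/2$. This gives the sign criterion.

Differentiating the equation gives $-v'=c$, where $c=v^2/(1-\gamma v^2)$. Hence
$$\int\frac{y\,dF_\gamma}{(y+\alpha)^2}=c,\qquad\int\frac{y^2\,dF_\gamma}{(y+\alpha)^2}=v-\alpha c=c(1+\gamma-2\delta).$$
The law of $\hat\Sigma$ is orthogonally invariant, and $B$ is a unit vector. By the bound (S3) in dimension $p$, $B^Tf(\hat\Sigma)B\to\int f\,dF_\gamma$ for bounded continuous $f$.

Apply Lemmas 1 and 2 with $Q=\hat\Omega^2$ and $L=\hat\Omega B$. This is allowed because $\|\hat\Sigma^{1/2}\hat\Omega\|^2\le1/(4\alpha)$. For $\hat\Xi=\hat\Omega\hat N$, we obtain
$$\hat\Xi^T\hat\Xi\to c(1+\gamma-2\delta)hh^T+c\gamma(K-hh^T)=c\gamma A_t,\qquad\hat\Xi^TP\hat\Xi\to v^2hh^T .$$
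Since $2\delta<1+\gamma$, we have $t>-1$, so $A_t$ is positive and injective.

When $s_t$ exists, Lemmas 4(a) and 5 give the limit $v^2R/\{c\gamma(1+tR)\}$ with $R=R(s_t)$. This is the stated expression. In the collapsed case, $Me_2=0$, and the $O_p(n^{-1/2})$ expansions of Lemmas 1 and 2, together with Lemma 5, verify Lemma 4(b) for $k=2$. $\square$

*Proof of Proposition 2.* By (S4) and Lemma 1,
$$\hat A_c=(1-p/n)M^TM+O_p(n^{-1/2}).$$
By (A1), $M$ has rank $d$. Hence $d$ eigenvalues of $\hat A_c$ have positive limits, and all the others are $O_p(n^{-1/2})$. This proves the last claim.

In Lemma 4(a), $\mathcal W=\mathrm{span}(M^T)$, on which $M^TVM$ is positive definite. This gives the limits of $r^2(d)$ and $\|\hat P-P\|$. For $d=1$, the eigenvector is $h$, and $(h^Th)^2/h^TKh=R(0)$. The comparison follows from Lemma 5. $\square$
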